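# The exact range of the Ekeland-type multiplier rule in smooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ and $Y$ be Banach spaces, $K\subset Y$ a closed pointed convex cone and $k^0\in K\setminus\{0\}$. We study the approximate multiplier rule for $\varepsilon k^0$-efficient points of $f:X\to Y$, with $y^*(k^0)=1$ and a residual that is small in norm. It holds for all $C^1$ maps if and only if $k^0\in\operatorname{int}K$ or $\dim X<\infty$. In particular, every infinite dimensional Banach space carries a solvable program, with a linear objective and one $C^1$ constraint, whose Karush–Kuhn–Tucker residual is bounded away from zero over all points and all multipliers. In Hilbert space the constraint can be a polynomial. Now let $k^0\notin\operatorname{int}K$. For two objectives on an infinite dimensional Hilbert space, the rule holds for all polynomial maps of degree at most $d$ exactly when $d\le3$. For finitely many objectives, it holds for all quadratic maps exactly when $X$ is reflexive.

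## 1 Introduction

This paper determines when a vector-valued Ekeland principle can be turned into a multiplier rule. We consider the problem

$$\text{(VP)}\qquad V-\min f(x),\quad x\in X .$$

Throughout, $X$ and $Y$ are real Banach spaces, $K\subset Y$ is a closed pointed convex cone with order $\le_K$ and dual cone $K^*$, and $k^0\in K\setminus\{0\}$. The map $f:X\to Y$ is of class $C^1$, that is, continuously Fréchet differentiable. Its *residual* at $x$ is

$$\mu_f(x):=\inf\{\|y^*\circ Df(x)\| \mid y^*\in K^*,\ y^*(k^0)=1\}.$$

The multiplier rule (Definition 1) asks that an $\varepsilon k^0$-efficient point lie within distance $\sqrt\varepsilon$ of points whose residual is at most $\sqrt\varepsilon$, up to arbitrarily small errors.

Isac's variational principle [12] allows any direction $k^0\in K\setminus\{0\}$. Yet when Isac and Tammer [13] derive optimality conditions from it, they assume $\operatorname{int}K\ne\emptyset$, or replace $K$ by a larger cone having $k^0$ in its interior. They also propose to treat $\varepsilon k^0$-efficient points in this way [13, Remark 9]. It is natural to ask whether a condition such as normality, nuclearity or the Daniell property could replace interiority. Our main result (Theorem 3) shows that for $C^1$ maps on an infinite dimensional space no condition can.

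Some assertions use the following additional assumptions:

$(A_{space}1)$ $X$ is reflexive.

$(A_{space}2)$ There is a bounded linear surjection from $X$ onto $\ell^2$.

$(A_{map}1)$ $f$ maps weakly convergent sequences to sequences converging weakly to the image of the limit.

$(A_{map}2)_d$ $f$ is a continuous polynomial map of degree at most $d$.

*Remark 1.* Assumption $(A_{space}2)$ holds for infinite dimensional Hilbert spaces and for $L^p[0,1]$, $1<p<\infty$.

Our question includes that of the necessity of approximate Karush–Kuhn–Tucker (KKT) conditions (Example 1). In finite dimensions these are necessary without any constraint qualification [2]. In Banach spaces, Börgens, Kanzow, Mehlitz and Wachsmuth [4] obtain them under reflexivity and weak continuity hypotheses. Kruger and Mehlitz [14] use a lower semicontinuity condition relative to the constraint mapping. Other fuzzy rules avoid such hypotheses by weakening the conclusion: Zheng and Ng [19] normalize the norm of the multiplier, and Mordukhovich and Nghia [15] place the residual in a weak\* neighborhood of zero. For lower semicontinuous functions the strong fuzzy sum rule is known to fail [17]. We know of no earlier counterexample with smooth data in a reflexive space.

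Our construction is related to the failure of Peano's theorem [10, 18] and of Rolle's theorem [3, 16] in infinite dimensions. Shkarin's polynomial without critical points in the unit ball [16] suggested the form of the function $P$ below. Absence of critical points is not enough for us. The main step is a quantitative bound, $\|DP\|\ge cP$ on bounded sets, for a positive function $P$.

Section 2 contains two facts about cones. Section 3 gives the variational principle and the classical cases of the rule. In Section 4 we construct $P$. Section 5 contains the classification for $C^1$ maps and, under $(A_{space}2)$, for polynomials of degree at least four. In Section 6 we prove the rule, without weak continuity, for polynomials of low degree on reflexive spaces.

## 2 Properties of cones and multipliers

We write $B_X$ for the closed unit ball of $X$.

**Lemma 1.** *If $k^0\notin\operatorname{int}K$, then there is $y^1\in Y\setminus(\mathbb Rk^0-K)$.*

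*Proof:* Otherwise the closed convex symmetric set $(k^0-K)\cap(K-k^0)$ is absorbing. By Baire's theorem it is a neighborhood of $0$, so $k^0\in\operatorname{int}K$. □

**Lemma 2.** *If $\mu_f(x)\ge c>0$, then $-ck^0\in\operatorname{cl}(Df(x)B_X+K)$.*

*Proof:* Otherwise strict separation gives $y^*\in K^*$ with $\|y^*\circ Df(x)\|<c\,y^*(k^0)$. Dividing by $y^*(k^0)$ gives $\mu_f(x)<c$. □

*Example 1.* Let $K=\mathbb R^{1+m}_+$, $k^0=(1,0,\dots,0)$ and $f=(f_0,\dots,f_m)$. Then
$$\mu_f(x)=\inf_{\lambda_i\ge0}\Big\|Df_0(x)+\sum_{i=1}^m\lambda_iDf_i(x)\Big\|$$
is the stationarity residual for minimizing $f_0$ under the constraints $f_i\le0$.

*Example 2.* Let $Y=\ell^2$ and $K=\ell^2_+$, so that no $k^0$ is interior. If $Df(x)$ is compact, the coordinate functionals satisfy $\|y_n^*\circ Df(x)\|\to0$, whether or not $x$ is efficient. Thus the normalization $\|y^*\|=1$ may give no information.

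## 3 An Ekeland-type variational principle and the multiplier rule

For $\varepsilon\ge0$, a point $x_0$ is *$\varepsilon k^0$-efficient* if no $x$ satisfies
$$f(x)\in f(x_0)-\varepsilon k^0-(K\setminus\{0\}).$$
It is *efficient* if this holds with $\varepsilon=0$. An efficient point is $\varepsilon k^0$-efficient for every $\varepsilon>0$.

The following principle is known; compare [11, Section 3.10] and [12]. We include the argument of [7].

**Theorem 1.** *Let $\varepsilon>0$ and let $x_0$ be $\varepsilon k^0$-efficient. Then there is $x_\varepsilon$ with $f(x_\varepsilon)\le_Kf(x_0)$ and $\|x_\varepsilon-x_0\|\le\sqrt\varepsilon$ such that*
$$f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|k^0\le_Kf(x_\varepsilon)\ \Longrightarrow\ x=x_\varepsilon .\tag{1}$$

*Proof:* The sets $S(z)=\{x\mid f(x)+\sqrt\varepsilon\|x-z\|k^0\le_Kf(z)\}$ are closed, and $x\in S(z)$ implies $S(x)\subset S(z)$. By $\varepsilon k^0$-efficiency, every sequence starting at $x_0$ with $x_{n+1}\in S(x_n)$ satisfies $\sum\|x_{n+1}-x_n\|\le\sqrt\varepsilon$.

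Choose $x_{n+1}\in S(x_n)$ so that $\|x_{n+1}-x_n\|$ is at least half its supremum. Then $\operatorname{diam}S(x_n)\to0$, and the common point of these sets has the required properties. □

**Definition 1.** The *multiplier rule holds for $f$* if, for every $\varepsilon>0$ and every $\varepsilon k^0$-efficient point $x_0$, there are $x_\varepsilon\in X$ and a sequence $x_j\to x_\varepsilon$ with
$$f(x_\varepsilon)\le_Kf(x_0),\qquad\|x_\varepsilon-x_0\|\le\sqrt\varepsilon,\qquad\limsup_j\mu_f(x_j)\le\sqrt\varepsilon .$$

If $k^0\in\operatorname{int}K$, the normalized multipliers form a weak\* compact set. The last condition then gives one multiplier with $\|y^*\circ Df(x_\varepsilon)\|\le\sqrt\varepsilon$, as in [13, Theorem 3].

**Definition 2.** We call $f$ *obstructed* if $f(0)=0$ and there are numbers $0<\delta<c$ and an open ball $U$ centered at $0$ such that

(E) for no $s>0$ is there $x\in sB_X$ with $f(x)\le_K-\delta sk^0$;

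(D) $-ck^0\in\operatorname{cl}(Df(x)B_X+K)$ for all $x\in U$.

Suppose that the rule fails for $f$, $\varepsilon$ and $x_0$, and take $x_\varepsilon$ from Theorem 1. Then $\mu_f\ge c$ near $x_\varepsilon$ for some $c>\sqrt\varepsilon$. By (1) and Lemma 2, the map $f(x_\varepsilon+\cdot)-f(x_\varepsilon)$ is obstructed, with $\delta=\sqrt\varepsilon$. To prove the rule for a translation invariant class, it therefore suffices to show that none of its members is obstructed.

We use the sublinear scalarizing functional $\varphi(y):=\operatorname{dist}(y,-K)$.

**Lemma 3.** *Let $f$ be obstructed, $s>0$ and $sB_X\subset U$. Then there are $x_j\in sB_X$ and $y_j\to0$ with*
$$f(x_j)+y_j\le_K-csk^0.\tag{2}$$

*Proof:* Fix $\eta>0$ and consider the non-empty closed set
$$A=\{(\tau,x)\mid\|x\|\le\tau\le s,\ \varphi(f(x)+c\tau k^0)\le\eta\tau\}.$$
Ekeland's principle [9], applied to $-\tau$, gives $(\tau,x)\in A$ with
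$$\tau'-\tau\le\tfrac12\max\{|\tau'-\tau|,\|x'-x\|\}\quad\text{for all }(\tau',x')\in A.$$
By (D) there is $h\in B_X$ with $\varphi(Df(x)h+ck^0)<\eta$. If $\tau<s$, sublinearity gives $(\tau+r,x+rh)\in A$ for small $r>0$, which is impossible. Hence $\tau=s$. Now let $\eta\to0$. □

The next proposition is essentially known (compare [4, 13, 14]).

**Proposition 1.** *The rule holds if $k^0\in\operatorname{int}K$. It also holds under $(A_{space}1)$ and $(A_{map}1)$, in particular if $\dim X<\infty$.*

*Proof:* Let $f$ be obstructed and take (2). In the first case $-y_j\le_K(c-\delta)sk^0$ for large $j$, contrary to (E). In the second case a weak subsequential limit $x$ of $(x_j)$ satisfies $f(x)\le_K-csk^0$, again contrary to (E). □

## 4 A positive function whose derivative dominates its values

Let $V$ be a Banach space with a bounded sequence $(e_n)_{n\ge1}$ and continuous functionals $v\mapsto v_n$ that are biorthogonal to it and separate points. Write $s^-=\max\{-s,0\}$, and let $0<\theta\le1/4$.

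**Definition 3.** An equivalent norm $N$ on $V$ is *$\theta$-adapted* if $N^2$ is of class $C^1$, $|v_n|\le N(v)$ for all $v$ and $n$, and
$$-4v_n^--\theta\le D(N^2)(v)e_n\le9\qquad\text{whenever }N(v)\le2.\tag{3}$$

The norm of $\ell^2$, with the usual basis, is $\theta$-adapted for every $\theta$.

**Lemma 4.** *If $X$ is reflexive and infinite dimensional, there is a bounded linear surjection $X\to\mathbb R\times V$, where $V$ is as above and has a $\theta$-adapted norm for every $\theta$.*

*Proof:* Choose a normalized basic sequence $(e_n^*)_{n\ge0}$ in $X^*$. By reflexivity it is weakly null, and its coefficient functionals extend to a bounded sequence $(e_n)_{n\geq 0}$ in $X$. Put $V=X/\bigcap_{n\ge1}\ker e_n^*$. The map $x\mapsto(e_0^*(x),[x])$ is onto $\mathbb R\times V$. The classes of $e_n$ and the functionals induced by $e_n^*$, $n\ge1$, form the required system, and $v_n\to0$ for every $v\in V$.

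Since $V^*$ is separable, $V$ has an equivalent norm $\|\cdot\|$ that is $C^1$ away from zero [8, Chapter II]. On $c_0$ we use the standard smooth Orlicz norm
$$\nu(a)=\inf\Big\{r>0\ \Big|\ \sum_n\psi(a_n/r)\le1\Big\},\qquad\psi(s)=\max\{2|s|-1,0\}^2 .$$
It satisfies $\|a\|_\infty\le\nu(a)\le2\|a\|_\infty$. The sum is locally finite, so $\nu$ is $C^1$ away from zero by the implicit function theorem.

The partial derivative $\partial_n\nu(a)$ has modulus at most $1$. It vanishes if $|a_n|\le\nu(a)/2$ and otherwise has the sign of $a_n$. Hence $\partial_n(\nu^2)(a)$ lies between $0$ and $4a_n$.

Put $N(v)^2=\nu((v_n)_n)^2+\kappa\|v\|^2$ with $\kappa>0$. Where $N\le2$, the derivative of the last term in direction $e_n$ has modulus at most $4\sqrt\kappa\sup_n\|e_n\|$. So (3) holds for small $\kappa$. □

### 4.1 The construction

Fix $\theta$ and a $\theta$-adapted norm $N$. We need two polynomials in one variable.

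First, let $w(s)=(s-3)^2+9$ and $\gamma=-w'/w$. Then
$$s\gamma(s)\le\tfrac12\ \text{ on }\mathbb R,\qquad10\le w\le34\ \text{ and }\ \tfrac15\le\gamma\le\tfrac13\ \text{ on }[-2,2].\tag{4}$$

Second, by the Weierstrass theorem there is a polynomial $p$ with $1\le p^2\le2$ on $[0,2]$ and $\int_{-2}^0p^2\le\theta^3$. Define $\rho$ by $\rho''=p^2$ and $\rho(0)=\rho'(0)=0$. Then $\rho$ is strictly convex, so $0<\rho(s)\le s\rho'(s)$ for $s\neq0$. Moreover,
$$s\le\rho'(s)\le2s\ \text{ on }[0,2],\qquad-\theta^3\le\rho'\le0\ \text{ on }[-2,0].\tag{5}$$

With the convention $v_{-1}=v_0=0$, put
$$Q(v)=\sum_{j\ge0}q_j,\qquad q_j=\theta^j\big[\rho(v_{j-1})+\rho(-v_{j+1})\big]w(v_j).$$
This is a continuous polynomial on $V$, and $Q(v)>0$ for $v\ne0$. Choose an integer $k\ge2$ with $4k>\deg Q$, and set
$$R(v)=v_1+N(v)^2+\big(N(v)/3\big)^{2k},\qquad P(v)=\theta\,(1-R(v))^2+Q(v).$$
Since $P(0)=\theta$, we have $P>0$ on $V$.

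The idea is as follows. The function $P$ has a valley along $\{R=1\}$. A positive coordinate $v_{j-1}$, or a negative coordinate $v_{j+1}$, contributes a term of order $\theta^j$. At height $\theta^j$ either contribution can be lowered by increasing $v_j$, and neither sign of $v_j$ blocks this motion.

**Lemma 5.** *There is an absolute constant $\theta_0>0$ such that, if $\theta\le\theta_0$, then for every $v\in V$*
$$\max\Big\{|DP(v)v|,\ \sup_n|DP(v)e_n|\Big\}\ge\theta P(v).$$

*Proof:* In this proof $C$ denotes absolute constants. Differentiation gives
$$DQ(v)h=\sum_{n\ge1}\big(b_n-\gamma(v_n)q_n\big)h_n,$$
where
$$b_n=\theta^{n+1}\rho'(v_n)w(v_{n+1})-\theta^{n-1}\rho'(-v_n)w(v_{n-1}).$$
Both summands of $b_n$ have the sign of $v_n$, and $\sum_nb_nv_n\ge Q(v)$. By (4), $DQ(v)v\ge Q(v)/2$. Also $DR(v)v\ge R(v)$, because $R$ is convex and $R(0)=0$. If $R(v)\ge1$, these inequalities give $DP(v)v\ge P(v)/2$, and we are done.

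Let $R(v)<1$. Since $R\ge N^2-N$, we have $N(v)\le2$ and $F:=1-R(v)\in(0,5/4]$. In particular all $|v_n|\le2$. Furthermore $DR(v)h=h_1+\beta D(N^2)(v)h$ with some $\beta\in[1,2]$. Hence (3) gives
$$|DR(v)e_n|\le C,\qquad DR(v)e_n\ge\delta_{n1}-8v_n^--2\theta,\tag{6}$$
where $\delta_{n1}$ is the Kronecker symbol. Put
$$\eta=2\theta F,\qquad\sigma=\theta F^2+\sum_nb_nv_n\ \ge P(v)>0 .$$
Then $DP(v)=DQ(v)-\eta DR(v)$ and $\sum_jq_j\le\sigma$. Suppose that the assertion fails, so that
$$|DP(v)v|\le\theta\sigma,\qquad|DP(v)e_n|\le\theta\sigma\quad\text{for all }n.\tag{7}$$
We shall deduce $\sigma\le C\sqrt\theta\,\sigma$, which is false for small $\theta$.

*Step 1: bounds for $\eta$ and $b_n$.* If $F\ge1/2$, then $\eta\le4\theta F^2\le4\sigma$. If $F<1/2$, then $DR(v)v\ge1/2$, and (4) and (7) give
$$\eta/2\le DQ(v)v+\theta\sigma\le(1+\tfrac23+\theta)\sigma\le2\sigma .$$
So $\eta\le4\sigma$ in both cases. Now (6) and (7) imply $|b_n|\le C\sigma$ for all $n$.

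*Step 2: levels.* Define the *level* of $n\ge1$ to be $j=n+1$ if $v_n\ge0$, and $j=n-1$ if $v_n<0$. Each $j\ge0$ is the level of at most two indices. If $n$ has level $j$, then (4) and (5) yield
$$10\,\theta^j|v_n|\le|b_n|\le C\theta^j(|v_n|+\theta),\qquad q_j\ge5\,\theta^jv_n^2 .\tag{8}$$
Together with Step 1 this gives
$$b_nv_n\le C\min\{\theta^j,\ \sigma^2\theta^{-j}\}.\tag{9}$$
The term $\theta F^2=\eta^2/(4\theta)$ obeys the bound (9) with $j=1$. We assign it to level $1$.

Call $j\ge0$ *resonant* if
$$\sqrt\theta\,\sigma<\theta^j\le\sigma/\sqrt\theta .$$
At most one level is resonant. Summing (9) over two geometric series, we see that all other levels together contribute at most $C\sqrt\theta\,\sigma$ to $\sigma$. It remains to estimate the contribution of a resonant level.

*Step 3: a resonant level $j\ge1$.* We have
$$DP(v)e_j=b_j-\gamma(v_j)q_j-\eta DR(v)e_j\ge-\theta\sigma .$$
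By (4), (6) and $\eta\le4\sigma$,
$$\tfrac15q_j+\eta\,\delta_{j1}\le b_j+32\,\sigma v_j^-+9\,\theta\sigma .$$
If $v_j\ge0$, then $b_j\le C\theta^{j+1}\le C\sqrt\theta\,\sigma$ by (8). If $v_j<0$, then $b_j\le0$, and (8) and Step 1 give $v_j^-\le C\sigma\theta^{1-j}\le C\sqrt\theta$. In both cases
$$q_j+\eta\,\delta_{j1}\le C\sqrt\theta\,\sigma .$$
By (8), each index $n$ of level $j$ therefore satisfies
$$b_nv_n\le C(q_j+\theta^{j+1})\le C\sqrt\theta\,\sigma .$$
If $j=1$, we also have $\theta F^2\le\eta\le C\sqrt\theta\,\sigma$.

*Step 4: the resonant level $j=0$.* Here $\sigma\ge\sqrt\theta$, so $\eta\le3\theta\le3\sqrt\theta\,\sigma$. Only $n=1$ can have level $0$, and then $v_1<0$. From $DP(v)e_1\ge-\theta\sigma$ and (6) we get $-b_1\le\theta\sigma+C\eta$. Hence $b_1v_1\le C\sqrt\theta\,\sigma$.

This proves $\sigma\le C\sqrt\theta\,\sigma$. □

### 4.2 Homogenization and reduction of the degree

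From now on $\theta\le\theta_0$ is fixed, and constants may depend on the construction.

**Proposition 2.** *There are a $C^1$ function $G:\mathbb R\times V\to[0,\infty)$, vanishing exactly at the origin, and a constant $L$ such that for all $(t,u)$*
$$|\partial_tG|\le L\|D_uG\|,\qquad G\le(L|t|+\|u\|)\,\|D_uG\|.\tag{10}$$
*For $V=\ell^2$ with its usual norm and basis, $G$ is a homogeneous polynomial.*

*Proof:* Put $d=4k$. Expanding $P$ gives $P=\sum_{i=0}^dP_i$. Each $P_i$ is of class $C^1$, is bounded on bounded sets, and satisfies $P_i(\tau v)=\tau^iP_i(v)$ for real $\tau$. The leading term is $P_d=\theta(N/3)^d$. Define
$$G(t,u)=\sum_{i=0}^dt^{d-i}P_i(u).$$
Then $G(t,u)=t^dP(u/t)>0$ for $t\ne0$, and $G(0,u)=P_d(u)>0$ for $u\ne0$.

For $t\ne0$ and $v=u/t$ we have
$$\partial_tG=t^{d-1}\big(d\cdot P(v)-DP(v)v\big),\qquad D_uG=t^{d-1}DP(v).$$
So we need $|d\cdot P(v)-DP(v)v|\le L\|DP(v)\|$. On every bounded set this follows from Lemma 5. For large $\|v\|$ the left side is $O(\|v\|^{d-1})$, while
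$$\|DP(v)\|\ge DP(v)v/\|v\|\ge c\|v\|^{d-1}$$
with some $c>0$. This proves the first inequality for $t\ne0$, and continuity gives it for $t=0$. The second follows from Euler's identity $d\cdot G=t\,\partial_tG+D_uG\,u$. □

*Remark 2.* On $\ell^2$, the vector field $-\partial_tG\,\nabla_uG/\|\nabla_uG\|^2$ is bounded and analytic away from $(0,0)$. The function $G$ is constant along the solutions $u(t)$ of the associated differential equation, so none of them tends to $0$ as $t\downarrow0$. This is the link with Peano's theorem.

**Proposition 3.** *There is a polynomial $\tilde G\ge0$ of degree at most four on $\mathbb R\times\ell^2$, vanishing exactly at the origin, such that $|\partial_t\tilde G|\le\tilde L\|D_u\tilde G\|$ near the origin for some $\tilde L$.*

*Proof:* Take $G$ for $V=\ell^2$ and write $x=(t,u)$. The polynomial $G$ is obtained from $x$ by finitely many operations of the following kinds:

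- bounded linear maps, including shifts and $a\mapsto\sum\theta^na_n$;
- products of scalars, and inner products;
- coordinatewise products $\ell^2\times\ell^2\to\ell^2$.

Hence there are continuous polynomial maps $\pi_1,\dots,\pi_m$ between separable Hilbert spaces, of degree at most two and vanishing at $0$, such that the recursion $z_i=\pi_i(x,z_1,\dots,z_{i-1})$ ends with $z_m=G(x)$.

Regard $z=(z_1,\dots,z_m)$ as an independent variable and put $\zeta_i=z_i-\pi_i(x,z_1,\dots,z_{i-1})$. The triangular map $(x,z)\mapsto(x,\zeta)$ fixes $0$ and has a polynomial inverse. In the new coordinates $z_m=\Gamma(x,\zeta)$, where $\Gamma$ is a polynomial with $\Gamma(x,0)=G(x)$.

Let $M\ge1$ bound the first and second derivatives of $\Gamma$ on the unit ball. Put
$$\tilde G=\|\zeta\|^2+\alpha z_m^2,\qquad\alpha=1/(4M^2).$$
This has degree at most four in $(x,z)$ and vanishes only at $0$. The coordinate change preserves $t$, and it and its inverse have bounded derivatives near $0$. So it suffices to estimate $\partial_t\tilde G$ by $D_{(u,\zeta)}\tilde G$ in the coordinates $(t,u,\zeta)$. There
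$$\partial_t\tilde G=2\alpha\Gamma\,\partial_t\Gamma,\qquad D_u\tilde G=2\alpha\Gamma D_u\Gamma,\qquad\|D_\zeta\tilde G\|\ge2\|\zeta\|-2\alpha M|\Gamma| .$$

If $\|\zeta\|\ge2\alpha M|\Gamma|$, then $|\partial_t\tilde G|\le2\alpha M|\Gamma|\le\|D_\zeta\tilde G\|$.

Otherwise $M\|\zeta\|\le|\Gamma|/2$. Since $|\Gamma|\le G(x)+M\|\zeta\|$, we get $M\|\zeta\|\le G(x)$. For small $x$, (10) then yields
$$\|D_x\Gamma(x,\zeta)-DG(x)\|\le G(x)\le\tfrac12\|D_uG(x)\| .$$
Thus $|\partial_t\Gamma|\le(2L+1)\|D_u\Gamma\|$, and so $|\partial_t\tilde G|\le(2L+1)\|D_u\tilde G\|$.

Finally, identify the space of the variables $(u,z)$ with $\ell^2$. □

## 5 The multiplier rule in general spaces

We first state the consequence for scalar programs.

**Theorem 2.** *Let $\dim X=\infty$. There are $e^*\in X^*$, a $C^1$ function $g:X\to[0,\infty)$ and $c>0$ such that $g(0)=0$, $e^*$ vanishes on $g^{-1}(0)$, and*
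$$\|e^*+\lambda Dg(x)\|\ge c\qquad\text{for all }x\in X,\ \lambda\in\mathbb R.\tag{11}$$
*Moreover:*

(i) *If $X$ is not reflexive, $g$ can be a convex quadratic form.*

(ii) *Under $(A_{space}2)$, $g$ can be a polynomial. It can have degree at most four if (11) is required only for $x$ near $0$.*

*Proof:* Let $X$ be non-reflexive. We claim that $X^*$ has a separable closed subspace $E$ that is not weak\* closed. Take a separable non-reflexive closed subspace of $X^*$. If it is weak\* closed, it is the dual of a non-reflexive quotient of $X$. In that case replace it by the kernel of a bounded functional on it that is not weak\* continuous. This proves the claim.

Choose $e^*\notin E$ in the weak\* closure of $E$, and a dense sequence $(x_n^*)$ in the unit ball of $E$. Put $g(x)=\sum2^{-n}x_n^*(x)^2$. If $g(x)=0$, then $E$ annihilates $x$, and so does $e^*$. Since $Dg(x)\in E$, inequality (11) holds with $c=\operatorname{dist}(e^*,E)$.

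If $X$ is reflexive, let $A:X\to\mathbb R\times V$ be the surjection of Lemma 4. Under $(A_{space}2)$, take instead any bounded linear surjection onto $\mathbb R\times\ell^2$. Let $e^*$ be the first component of $A$, and put $g=G\circ A$ with $G$ from Proposition 2. By the open mapping theorem and (10), there is $c'>0$ with
$$\|e^*+\lambda Dg(x)\|\ge c'\big(|1+\lambda\,\partial_tG(Ax)|+|\lambda|\,\|D_uG(Ax)\|\big)\ge c'\min\{1,1/L\}.$$
For the last assertion of (ii), use $\tilde G$ in place of $G$. □

Thus $0$ minimizes $e^*$ subject to $g\le0$, but no point of $X$, feasible or not, satisfies the KKT equation with an error below $c$.

**Theorem 3.** *For given $X$, $Y$, $K$ and $k^0$, the following assertions are equivalent:*

(i) *The multiplier rule holds for every $C^1$ map $f:X\to Y$.*

(ii) *Every $C^1$ map $f:X\to Y$ that has an efficient point satisfies $\inf_X\mu_f=0$.*

(iii) *$k^0\in\operatorname{int}K$ or $\dim X<\infty$.*

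*Proof:* Proposition 1 gives (iii)⇒(i). Letting $\varepsilon\to0$ gives (i)⇒(ii).

Suppose that (iii) fails. Take $y^1$ from Lemma 1 and $e^*,g$ from Theorem 2, and define
$$f(x)=e^*(x)k^0+g(x)y^1 .\tag{12}$$
Let $f(x)\le_Kf(0)=0$. If $g(x)>0$, then $y^1\in\mathbb Rk^0-K$, which is excluded. Hence $g(x)=0$, so $e^*(x)=0$ and $f(x)=0$. Therefore $0$ is efficient.

If $y^*(k^0)=1$, then $y^*\circ Df(x)=e^*+y^*(y^1)Dg(x)$. By (11), $\mu_f\ge c$ on $X$. So (ii) fails. □

**Theorem 4.** *Assume either $(A_{space}2)$ and $d\ge4$, or that $X$ is not reflexive and $d\ge2$. Then the multiplier rule holds for all $f$ satisfying $(A_{map}2)_d$ if and only if $k^0\in\operatorname{int}K$.*

*Proof:* Sufficiency is Proposition 1. If $k^0\notin\operatorname{int}K$, use (12) with the quartic or quadratic $g$ of Theorem 2. Then $0$ is efficient and $\mu_f\ge c$ near $0$, so the rule fails for small $\varepsilon$. □

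*Remark 3.* Let $\dim X=\infty$ and $K=\ell^2_+$, and let all coordinates of $k^0$ be positive. Then every non-zero $y^*\in K^*$ can be normalized. For the $C^1$ map in Theorem 3 and $\sqrt\varepsilon<c$, the inequality
$$\|y^*\circ Df(x)\|\le\sqrt\varepsilon\,y^*(k^0)$$
has no solution with $x\in X$ and $y^*\in K^*\setminus\{0\}$. This does not contradict the theorems of [13], which assume interiority and a stronger notion of approximate solution.

*Remark 4.* Theorem 3 would be false for polynomials in place of $C^1$ maps. Tsirelson's original space is reflexive, and all continuous polynomials on it are weakly sequentially continuous [1]. By Proposition 1, the rule holds there for every polynomial map and every cone.

## 6 Polynomial problems with finite dimensional image spaces

We now show that the degrees in Theorem 4 are not an artifact of the construction. No weak continuity is assumed in this section.

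**Lemma 6.** *Let $\dim Y<\infty$ and let $f$ be obstructed. Then there is $y^*\in K^*\setminus\{0\}$ with $y^*\circ Df(0)=0$ and $y^*(k^0)=0$.*

*Proof:* For small $s>0$ put $\psi(x)=\varphi(f(x)+csk^0)$. By Lemma 3, $\inf_{sB_X}\psi=0$. By (E), $\psi>0$ on the larger ball $(cs/\delta)B_X$. Ekeland's principle gives a point $x_s$ in that ball which minimizes $\psi+s\|\cdot-x_s\|$.

By the sum rule and the chain rule $\partial(\varphi\circ F)(x)\subset\partial\varphi(F(x))\circ DF(x)$ for $C^1$ maps $F$ [6, Theorem 2.3.10], there is
$$y_s^*\in\partial\varphi(f(x_s)+csk^0)\quad\text{with}\quad\|y_s^*\circ Df(x_s)\|\le s .$$
Since $\psi(x_s)>0$, we have $y_s^*\in K^*$ and $\|y_s^*\|=1$. A cluster point $y^*$ as $s\to0$ satisfies $y^*\circ Df(0)=0$. Applying it to (D) at $0$ gives $y^*(k^0)=0$. □

The next proof adapts the idea of facial reduction [5] to non-convex maps.

**Theorem 5.** *Assume $(A_{space}1)$, $\dim Y<\infty$ and $(A_{map}2)_2$. Then the multiplier rule holds for $f$.*

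*Proof:* Suppose that $f$ is obstructed. By reflexivity and (D), for $x\in U$ the set
$$H(x)=\{h\in B_X\mid Df(x)h\le_K-ck^0\}$$
is non-empty, convex and weakly compact.

Call a closed subspace $X_0$ *admissible* if $H(x)\cap X_0\ne\emptyset$ for all $x\in U\cap X_0$. The space $X$ is admissible. Choose an admissible $X_0$ for which
$$Z=\operatorname{span}\big(\{k^0\}\cup f(X_0)\big)$$
has least dimension.

The restriction $f:X_0\to Z$ is obstructed with respect to $K\cap Z$. Let $y^*\in Z^*\setminus\{0\}$ be given by Lemma 6. Then $y^*(f(x))=b(x,x)$ on $X_0$, for a continuous symmetric bilinear form $b$. Put
$$X_1=\{x\in X_0\mid b(x,z)=0\text{ for all }z\in X_0\}.$$

Fix $x\in U\cap X_1$ and $z\in X_0$. For large $j$ choose $h_j\in H(x+z/j)\cap X_0$. Applying $y^*$ gives $b(x+z/j,h_j)\le0$, that is, $b(z,h_j)\le0$. A weak subsequential limit $h$ of $(h_j)$ belongs to $H(x)\cap X_0$ and satisfies $b(z,h)\le0$.

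Since $z$ was arbitrary, the convex weak\* compact set
$$\{b(\cdot,h)\mid h\in H(x)\cap X_0\}\subset X_0^*$$
cannot be strictly separated from $0$. So it contains $0$, which means $H(x)\cap X_1\ne\emptyset$.

Thus $X_1$ is admissible. But $y^*$ vanishes on $k^0$ and on $f(X_1)$, contrary to the minimality of $\dim Z$. □

**Lemma 7.** *Let $g$ be a continuous real polynomial of degree at most three, and let $x_j\to\bar x$ weakly. Suppose that $g\ge g(x_j)-\eta_j$ on $x_j+rB_X$, where $r>0$ and $\eta_j\to0$. Then $g(x_j)\to g(\bar x)$.*

*Proof:* Let $(h_j)$ be bounded. The polynomials $\tau\mapsto g(x_j+\tau h_j)-g(x_j)$ have bounded coefficients, and each of their subsequential limits has a local minimum at $0$. Hence
$$Dg(x_j)h_j\to0,\qquad\liminf_jD^2g(x_j)(h_j,h_j)\ge0 .$$
For fixed $h$, the function $x\mapsto D^2g(x)(h,h)$ is continuous and affine, hence weakly continuous. Therefore $D^2g(\bar x)$ is positive semidefinite.

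Put $p_j(\tau)=g(\bar x+\tau(x_j-\bar x))$. Then $p_j'(0)\to0$ by weak convergence. By the preceding paragraph,
$$p_j'(1)\to0,\qquad p_j''(0)\ge0,\qquad\liminf_jp_j''(1)\ge0 .$$
Since $p_j''$ is affine, $p_j''(0)+p_j''(1)=2(p_j'(1)-p_j'(0))\to0$. Thus $p_j''\to0$ uniformly on $[0,1]$, and so $p_j(1)-p_j(0)\to0$. □

**Theorem 6.** *Assume $(A_{space}1)$, $\dim Y=2$ and $(A_{map}2)_3$. Then the multiplier rule holds for $f$.*

*Proof:* Suppose that $f$ is obstructed. Complete $k^0$ to a basis $k^0,y^1$ of $Y$ and write $f=f_0k^0+gy^1$. Choose $s>0$ with $sB_X\subset U$ and
$$|f_0(x)-Df_0(0)x|\le(c-\delta)s/2\quad\text{on }sB_X .\tag{13}$$
By Lemma 3 there are $x_j\in sB_X$ and real numbers $a_j,\gamma_j$ such that
$$a_j-f_0(x_j)\to0,\qquad\gamma_j-g(x_j)\to0,\qquad a_jk^0+\gamma_jy^1\le_K-csk^0 .$$
Passing to a subsequence, we may assume that $x_j\to\bar x$ weakly and $a_j\to a$.

Since $f_0$ is Lipschitz on bounded sets, there is $r>0$ such that for large $j$
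$$f_0(x)k^0+\gamma_jy^1\le_K-\delta(s+r)k^0\quad\text{for all }x\in x_j+rB_X .$$
By (E), $g$ omits the value $\gamma_j$ on this ball. So $g-\gamma_j$ has constant sign there. Along a further subsequence, Lemma 7 applies to $g$ or to $-g$ and yields $\gamma_j\to g(\bar x)$. Consequently
$$ak^0+g(\bar x)y^1\le_K-csk^0 .$$
By (13) and weak convergence, $f_0(\bar x)\le a+(c-\delta)s$. Hence $f(\bar x)\le_K-\delta sk^0$, contrary to (E). □

Theorems 4, 5 and 6 together give the following.

**Corollary 1.** *Let $k^0\notin\operatorname{int}K$.*

(i) *If $X$ is an infinite dimensional Hilbert space and $\dim Y=2$, the multiplier rule holds for all maps satisfying $(A_{map}2)_d$ if and only if $d\le3$.*

(ii) *If $\dim Y<\infty$, the multiplier rule holds for all maps satisfying $(A_{map}2)_2$ if and only if $X$ is reflexive.*

*Remark 5.* For $X$ an infinite dimensional Hilbert space and $k^0\notin\operatorname{int}K$, we have not settled two cases: degree three with $\dim Y\ge3$, and degree two with $\dim Y=\infty$.

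## References

1. Alencar, R., Aron, R.M. and Dineen, S., 1984, *A reflexive space of holomorphic functions in infinitely many variables*. Proc. Amer. Math. Soc., 90, 407–411.
2. Andreani, R., Haeser, G. and Martínez, J.M., 2011, *On sequential optimality conditions for smooth constrained optimization*. Optimization, 60, 627–641.
3. Azagra, D. and Jiménez-Sevilla, M., 2001, *The failure of Rolle's theorem in infinite-dimensional Banach spaces*. J. Funct. Anal., 182, 207–226.
4. Börgens, E., Kanzow, C., Mehlitz, P. and Wachsmuth, G., 2020, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*. SIAM J. Optim., 30, 2956–2982.
5. Borwein, J.M. and Wolkowicz, H., 1981, *Facial reduction for a cone-convex programming problem*. J. Austral. Math. Soc. Ser. A, 30, 369–380.
6. Clarke, F.H., 1983, *Optimization and Nonsmooth Analysis*. Wiley, New York.
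7. Dancs, S., Hegedűs, M. and Medvegyev, P., 1983, *A general ordering and fixed-point principle in complete metric space*. Acta Sci. Math. (Szeged), 46, 381–388.
8. Deville, R., Godefroy, G. and Zizler, V., 1993, *Smoothness and Renormings in Banach Spaces*. Longman, Harlow.
9. Ekeland, I., 1974, *On the variational principle*. J. Math. Anal. Appl., 47, 324–353.
10. Godunov, A.N., 1975, *Peano's theorem in Banach spaces*. Funct. Anal. Appl., 9, 53–55.
11. Göpfert, A., Riahi, H., Tammer, C. and Zălinescu, C., 2003, *Variational Methods in Partially Ordered Spaces*. Springer, New York.
12. Isac, G., 1996, *The Ekeland's principle and the Pareto ε-efficiency*. Lecture Notes in Economics and Mathematical Systems, 432, Springer, 148–163.
13. Isac, G. and Tammer, C., 2009, *Application of a vector-valued Ekeland-type variational principle for deriving optimality conditions*. Report No. 16, Institute for Mathematics, Martin-Luther-University Halle-Wittenberg.
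14. Kruger, A.Y. and Mehlitz, P., 2021, *Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness*. arXiv:2110.07268.
15. Mordukhovich, B.S. and Nghia, T.T.A., 2014, *Nonsmooth cone-constrained optimization with applications to semi-infinite programming*. Math. Oper. Res., 39, 301–324.
16. Shkarin, S.A., 1992, *On Rolle's theorem in infinite-dimensional Banach spaces*. Math. Notes, 51, 311–317.
17. Vanderwerff, J. and Zhu, Q.J., 1998, *A limiting example for the local "fuzzy" sum rule in nonsmooth analysis*. Proc. Amer. Math. Soc., 126, 2691–2697.
18. Yorke, J.A., 1970, *A continuous differential equation in Hilbert space without existence*. Funkcial. Ekvac., 13, 19–21.
19. Zheng, X.Y. and Ng, K.F., 2005, *The Fermat rule for multifunctions on Banach spaces*. Math. Program., 104, 69–90.
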